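# The Price of Following an Approximate Leader

Claude

*Autonomous unpublished manuscript*

**Abstract** Follow-the-Perturbed-Leader (FPL) turns an offline optimizer into an online algorithm that remembers only the cumulative loss. Its general analyses need an oracle that is exact, or whose error vanishes with the horizon $T$. In this paper, we determine what this whole approach can achieve with a $(1+\varepsilon)$-approximation oracle over $d$ base arms: the best possible ratio in the scaled regret is $\widetilde\Theta(1+\varepsilon d)$. The lower bound covers every algorithm that computes its action from the cumulative loss, however it perturbs, queries and combines the answers. Even with $Q$ adaptive oracle calls per round and $B$ bits of extra memory, the ratio is $\widetilde\Omega(\varepsilon d/(B+\log(Qd)))$. Algorithms that use the history are known to attain ratio $1+\varepsilon$, so discarding the history can cost a factor nearly linear in the dimension. The upper bound is attained by a simple variant of FPL, which makes only nonnegative queries and has $O(\sqrt T)$ scaled regret even under semi-bandit feedback.

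**Keywords** online combinatorial optimization, follow-the-perturbed-leader, approximation oracle, lower bound, semi-bandit

## 1 Introduction

### 1.1 Background

In online combinatorial optimization, a player repeatedly selects a feasible subset of $d$ base arms and pays the sum of their losses. The FPL method [1, 2] solves this problem by passing a noisy copy of the cumulative loss vector to an offline optimizer. The order in which the losses arrived plays no role.

When the offline problem is NP-hard, it is natural to use an approximation algorithm instead. Yang, Chen, Zhang and Sun [3] studied this idea under semi-bandit feedback. In their analysis an oracle of ratio $\alpha$ leads to an online ratio $\alpha^T$. They therefore run a fully polynomial time approximation scheme (FPTAS) with error of order $1/T$, and obtain scaled regret of order $T^{2/3}$. Their method also did well experimentally with a 2-approximation. They left open its analysis for general oracles, and whether the regret can be reduced to $O(\sqrt T)$.

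One cannot simply expect FPL to preserve the offline ratio: Kakade, Kalai and Ligett [4] gave a counterexample based on greedy set cover. Such an example leaves the underlying question open. A better perturbation, more oracle calls, or some processing of the answers might repair the method. How well can *any* algorithm follow an approximate leader?

### 1.2 Our Contribution

Call an algorithm *leader-based* if it computes each action from the cumulative loss, using the oracle in any way it likes. We find the optimal ratio of this class up to logarithmic factors, for every $\varepsilon\in(0,1]$.

- **The method cannot be repaired.** With polynomially many calls to a $(1+\varepsilon)$-approximation oracle, every leader-based algorithm has ratio $\widetilde\Omega(\varepsilon d)$. For instance, a 1.01-approximation offline can become an $\widetilde\Omega(d)$-approximation online. This holds with full information and an oblivious adversary.
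- **A little memory does not help.** A constant ratio requires $\exp(\widetilde\Omega(\varepsilon d))$ calls per round, or $\widetilde\Omega(\varepsilon d)$ bits of memory beyond the cumulative loss. These bits may even be written by someone who knows the future.
- **The error need not accumulate over time.** A variant of FPL has ratio $1+O(\sqrt{\varepsilon d}+\varepsilon d)$ and scaled regret $O(\sqrt T)$, also under semi-bandit feedback. An FPTAS can thus be run at an accuracy independent of $T$.

The critical accuracy for following the leader is therefore $\varepsilon=\widetilde\Theta(1/d)$.

### 1.3 Related Work

Kalai and Vempala [2] observed that FPL works with an FPTAS, or with an oracle that satisfies a coordinatewise guarantee. Fujita et al. [5] treat oracles derived from convex relaxations. Bampis et al. [6] use an FPTAS in a generalized FPL, and Suggala and Netrapalli [7] allow additive oracle errors. Those of these results that apply to arbitrary oracles tune the accuracy to the horizon. Neu and Bartók [8] brought FPL to semi-bandit feedback through Geometric Resampling.

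With full information, Kakade et al. [4] preserve the ratio of any oracle and have $O(\sqrt T)$ scaled regret. Garber [9] and Hazan et al. [10] reduce the number of calls. All these algorithms maintain an iterate or a search region that depends on the history. Our lower bound shows that such a state is necessary, and that for fixed $\varepsilon$ it must have nearly linear size.

Other lower bounds address different obstacles: nonlinear losses [11], the regret rate with an exact linear oracle in high dimension [12], memory too small to hold the cumulative loss [13], and memoryless use of statistical estimators [14]. In our setting the losses are linear, the cumulative loss is free, and an exact oracle would make the problem easy. Hiding random structure behind an approximation algorithm is a technique familiar from black-box mechanism design [15]. The difficulty here is that one fixed oracle must disclose more and more of this structure as the game proceeds, while concealing the part that is currently useful.

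## 2 Problem Statement and Preliminaries

The action set is a nonempty $\mathcal S\subseteq\{0,1\}^d$, and $m\ge1$ is a known upper bound on $\|v\|_1$ for $v\in\mathcal S$. In round $t=1,\dots,T$, the player chooses $V_t\in\mathcal S$, and the adversary chooses $\ell_t\in[0,1]^d$ as a function of the past. The player then sees $\ell_t$ (full information), or only its coordinates with $V_{t,i}=1$ (semi-bandit feedback). Let $L_t=\ell_1+\dots+\ell_t$. For $\gamma\ge1$, the *$\gamma$-scaled regret* is
$$R_T^\gamma=\mathbb E\Big[\sum_{t=1}^T V_t^\top\ell_t\Big]-\gamma\min_{v\in\mathcal S}\mathbb E[v^\top L_T].$$

For $q\in[0,\infty)^d$, let $\mathrm{OPT}(q)=\min_{v\in\mathcal S}v^\top q$. The player accesses $\mathcal S$ only through a *$(1+\varepsilon)$-oracle*. This is a fixed measurable map $\mathcal O:[0,\infty)^d\to\mathcal S$ with $\mathcal O(q)^\top q\le(1+\varepsilon)\mathrm{OPT}(q)$ for all $q$. Throughout, $0<\varepsilon\le1$.

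**Definition 1.** A *$(Q,B)$-leader-based algorithm* knows $d,m,\varepsilon,T$ and draws a random seed before the game. In round $t$ it receives $t$, the seed, the exact vector $L_{t-1}$, and a string of $B$ bits. It makes at most $Q$ adaptive oracle calls and outputs $V_t$, which must be feasible. The string may depend arbitrarily on $t$, the seed, $\mathcal S$, $\mathcal O$ and the entire loss sequence.

Computation and the length of the seed are unrestricted, and the output need not be one of the oracle's answers. In particular, the definition covers every algorithm that makes $Q$ calls per round and stores $L_{t-1}$ and $B$ further bits.

We use two standard facts. First, let $S$ be a sum of $[0,1]$-valued variables that are independent, or are sampled without replacement from a finite population. The Chernoff bounds hold in both cases [16], and for $x>0$ they give
$$\mathbb ES\ge8x\ \Rightarrow\ \Pr[S\le\mathbb ES/2]\le e^{-x},\qquad \mathbb ES\le x\ \Rightarrow\ \Pr[S\ge4x]\le e^{-x}.\tag{1}$$
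Second, at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$ are cut out by halfspaces [17].

**Notation remark** We write $q(I)=\sum_{i\in I}q_i$ and $(i,j]=\{i+1,\dots,j\}$. The coordinatewise positive and negative parts of $y$ are $y_+$ and $y_-$. The symbols $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log d$.

## 3 Our Algorithm

The algorithm subtracts exponential noise from the cumulative loss and clips the result at zero. The noise scale grows with the offline optimum, so that it always dominates the oracle's additive error. Put
$$\delta=\min\{1,\sqrt{\varepsilon d}\},\qquad\theta=\varepsilon/\delta,\qquad\sigma_k=2^k\sqrt{mT}\quad(k=0,1,\dots).$$

**Algorithm 1** Clipped FPL with an adaptive noise scale

Set $\widehat L_0=0$. For $t=1,\dots,T$:

1. Let $\sigma(t)$ be the smallest $\sigma_k$ with $\sigma_k\ge\theta\,\mathcal O(\widehat L_{t-1})^\top\widehat L_{t-1}$.
2. Draw $Z\in\mathbb R^d$ with independent exponential coordinates of mean 1. Play $V_t=\mathcal O((\widehat L_{t-1}-\sigma(t)Z)_+)$.
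3. With full information, set $\widehat\ell_t=\ell_t$. With semi-bandit feedback, draw independent copies of $V_t$ until each played arm has appeared in some copy. Set $\widehat\ell_{t,i}=K_{t,i}\ell_{t,i}$ for played arms, where $K_{t,i}$ is the index of the first copy containing $i$, and $\widehat\ell_{t,i}=0$ for the others.
4. Set $\widehat L_t=\widehat L_{t-1}+\widehat\ell_t$.

Step 3 is Geometric Resampling [8] without truncation. With full information, Algorithm 1 is $(2,0)$-leader-based.

## 4 Theoretical Analysis

**Theorem 1.** *For every $(1+\varepsilon)$-oracle and either type of feedback, Algorithm 1 satisfies*
$$R_T^\gamma\le16\,d\sqrt{mT}\qquad\text{for}\qquad\gamma=1+25\sqrt{\varepsilon d}+63\,\varepsilon d.$$
*Under semi-bandit feedback it makes at most $d+2$ calls per round in expectation.*

Given an FPTAS and $\xi\in(0,1]$, the choice $\varepsilon=\xi^2/(900d)$ yields $(1+\xi)$-scaled regret $O(d\sqrt{mT})$. This answers the question of [3] about the rate in $T$.

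Our main result shows that the term $\varepsilon d$ is unavoidable.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $T\ge d\ge4$, $Q\ge1$, $B\ge0$, and*
$$1\le\gamma\le\frac{c_0\,\varepsilon d}{(B+\ln(Qd))\ln^8d}.\tag{2}$$
*For every $(Q,B)$-leader-based algorithm, there are a set $\mathcal S\subseteq\{0,1\}^d$ (with $m=d$), a deterministic $(1+\varepsilon)$-oracle and an oblivious loss sequence such that $R_T^\gamma\ge T/500$.*

**Corollary 1.** *Consider leader-based algorithms with $Q=\mathrm{poly}(d,T)$, $B=O(\log(dT))$ and scaled regret at most $\mathrm{poly}(d)\,T^{1-\Omega(1)}$. The best ratio they can guarantee is $\widetilde\Theta(1+\varepsilon d)$.*

The upper bound is Theorem 1. For the lower bound, take $T$ to be a large enough polynomial in $d$ in Theorem 2.

Subsection 4.1 builds the instance for Theorem 2. Subsection 4.2 collects the lemmas, and subsection 4.3 proves both theorems.

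### 4.1 The Hard Instance

We first describe the idea. The best action avoids a long hidden sequence of arms. The adversary raises the losses of these arms one batch at a time. It also keeps some *decoys* frozen at intermediate values, so that the cumulative loss does not show which arms are currently rising.

An exact oracle would distinguish the rising arms from the decoys. Our oracle normally uses a stretch of the hidden sequence only when the query gives weight to the last few arms of that stretch, which we call its *key*. A query that gives weight to a finished stretch can hardly miss its key, because the cumulative loss has erased the order. The key of an unfinished stretch usually lies in the future and cannot be guessed. Finally, every action carries a random *signature*. Signatures ensure that withholding an action costs only a factor $1+\varepsilon$, even for queries with many zero weights.

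**Parameters.** Let $n$ be the largest power of two with $2n\le d$. Let $h,s,r$ be the least powers of two with
$$h\ge4\log_2n,\qquad s\ge B+\ln(Q+1)+h,\qquad r\ge4h/\varepsilon.$$
Define
$$w=128hs,\quad b=hw,\quad\kappa=hr,\quad C=2b\kappa,\quad g=\frac{sn}{2C},\quad M=2\kappa g=\frac n{256h^2}.$$
These definitions and (2) give
$$2^B(Q+1)e^{-s}\le e^{-h}\le n^{-5},\qquad n\ge c_1\gamma h^7rs,\tag{3}$$
where $c_1$ can be made arbitrarily large by decreasing $c_0$. We may therefore assume that $n$ is large, $g\ge b$, $M+8hC\le n/2$, and $n\ge12000h\kappa s$. The six derived parameters are powers of two.

**The hidden sequence.** Take disjoint sets $X,Y$ of $n$ arms each. All other arms are unused. Split $X$ into $C$ fixed *cells* of equal size. Draw a uniformly random ordering $a_1,\dots,a_n$ of $X$, and write $a(J)=\{a_i:i\in J\}$ and $P_j=a((0,j])$. The hidden sequence is $a_1,\dots,a_M$. The next $8hC$ arms form the decoy set $D$.

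Partition the positions $(0,M]$ into consecutive *batches* of length $w$, into *blocks* of length $b$, and into *groups* of length $g$. Let $\mathcal J$ consist of the dyadic intervals $(i2^l,(i+1)2^l]\subseteq(0,M]$ with $b\le2^l\le g$. For $J\in\mathcal J$, let $\mathrm{key}(J)$ be its last $|J|/h$ positions. Every key is a union of batches.

A batch is *safe* if it lies in no key. At most $h/4$ lengths occur in $\mathcal J$, so at least three quarters of the batches are safe.

**Signatures.** Let $R(p)$ be a random subset of $Y$ that contains each arm independently with probability $1-e^{-p}$. Put $u_0=6\kappa s$ and $p_0=2000u_0/n\le1/h$. Define $\eta\ge0$ by $p_0(1+\eta)^\kappa=1/h$. Since $(1+\eta)^\kappa\le n$, we have $\eta\le1/r$. For $0\le k\le\kappa$, set
$$p_k=p_0(1+\eta)^k,\qquad u_k=u_0(1+\eta)^k(1+4/\kappa)^k.$$

A *type* is a pair $(j,k)$ with $0\le j\le M$ and $0\le k<\kappa$, or the pair $(0,\kappa)$. We call $j$ its *cut* and $k$ its *level*. There are at most $n^2$ types. For each type, independently draw a list $\mathcal R_{j,k}$ of $\lceil e^{u_k}\rceil$ independent copies of $R(p_k)$. Its members are called signatures.

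**Actions.** An action of type $(j,k)$ is the indicator vector of a set
$$\Big(\bigcup_{c\in\mathcal C}(c\setminus P_j)\Big)\cup R,$$
where $R\in\mathcal R_{j,k}$ and $\mathcal C$ is a set of cells with
$$|\mathcal C|\ge C-2bk+w\lceil j/g\rceil.\tag{4}$$
We say that the action *keeps* the cells in $\mathcal C$. The set $\mathcal S$ consists of all these actions. An action may have several types, and "has cut $j$" refers to any one of them.

**The oracle.** For a query $q$ and an interval $J=(i,j]$, define
$$\mu(J)=\sum_{\text{cells }c}\frac{q(c\cap a(J))}{q(c\setminus P_i)},\qquad\text{with }0/0=0.$$
Call $J\in\mathcal J$ *certified* if $\mu(J)\ge w$ and $\mu(\mathrm{key}(J))\ge4s$. A cut is *open* if it is 0 or the right endpoint of an inclusion-maximal certified interval.

The oracle finds a cheapest action among those with an open cut. It returns this action if its cost is at most $(1+\varepsilon)\mathrm{OPT}(q)$. Otherwise it returns a cheapest action of $\mathcal S$. Ties are broken lexicographically. This is a valid $(1+\varepsilon)$-oracle for every outcome of the construction.

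**Losses.** Every arm of $Y$ has loss $hs/n$ in every round. Let $H=\lfloor T/(3M/w+1)\rfloor\ge1$. The losses on $X$ are as follows, with all random choices independent.

- Each decoy draws a uniform height $y\in\{1,\dots,H\}$ and has loss 1 in rounds $1,\dots,y$.
- After round $H$, the batches receive consecutive *slots* of $3H$ rounds each. Each arm of a batch draws a uniform offset $o\in\{0,\dots,2H-1\}$. It has loss 1 in rounds $o+1,\dots,o+H+1$ of its slot.

All other losses are zero. A round is *critical* if it lies in the middle third of the slot of a safe batch. Since $H\ge Tw/(8M)$, there are at least $3T/32$ critical rounds.

### 4.2 Technical Lemmas

The first two lemmas concern Algorithm 1. Let $\mathcal S^\uparrow$ be the set of binary vectors that dominate some action. For $y\in\mathbb R^d$, define
$$\phi(y)=\min_{v\in\mathcal S^\uparrow}v^\top y=\mathrm{OPT}(y_+)-\|y_-\|_1,\qquad\Psi_\sigma(L)=\mathbb E\,\phi(L-\sigma Z).$$
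The potential $\Psi_\sigma$ is coordinatewise nondecreasing, and for $L\ge0$,
$$\mathrm{OPT}(L)-d\sigma\le\Psi_\sigma(L)\le\mathrm{OPT}(L).\tag{5}$$

Lemma 1 replaces the be-the-leader induction of [3]. It combines the memorylessness argument of [2] with a one-coordinate shift of the kind used in [7].

**Lemma 1.** *Suppose $L\ge0$ and $\varepsilon\,\mathrm{OPT}(L)\le\delta\sigma$. Let $x=\mathbb E\,\mathcal O((L-\sigma Z)_+)$. For every $z\ge0$,*
$$x^\top z\le e^\delta\big(\Psi_\sigma(L+z)-\Psi_\sigma(L)\big)+(x^\top z)\|z\|_1/\sigma.$$

*Proof.* Let $U(y)$ be the lexicographically first minimizer in the definition of $\phi(y)$. Fix $\Gamma>\delta\sigma$. Put $y=L-\sigma Z$, and suppose that $\mathcal O(y_+)$ contains arm $i$.

Add to $\mathcal O(y_+)$ all arms on which $y$ is negative. The resulting $v\in\mathcal S^\uparrow$ has
$$v^\top y\le\phi(y)+\varepsilon\,\mathrm{OPT}(y_+)<\phi(y)+\Gamma,$$
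because $y_+\le L$. Under the weights $y-\Gamma e_i$, the vector $v$ thus costs less than $\phi(y)$. Every member of $\mathcal S^\uparrow$ without arm $i$ still costs at least $\phi(y)$. Hence
$$x_i\le\Pr[U_i(L-\Gamma e_i-\sigma Z)=1].$$
Conditioning on $\sigma Z\ge z+\Gamma e_i$ and using memorylessness gives
$$\Pr[U_i(L+z-\sigma Z)=1]\ge e^{-(\Gamma+\|z\|_1)/\sigma}x_i.$$
Also $\phi(y+z)-\phi(y)\ge U(y+z)^\top z$. Taking expectations and letting $\Gamma\downarrow\delta\sigma$, we obtain
$$\Psi_\sigma(L+z)-\Psi_\sigma(L)\ge e^{-\delta}(1-\|z\|_1/\sigma)\,x^\top z.\qquad\square$$

The next lemma shows that changes of scale cost little.

**Lemma 2.** *Let $F_t=\mathrm{OPT}(\widehat L_t)$ and $\Delta_t=\Psi_{\sigma(t)}(\widehat L_t)-\Psi_{\sigma(t)}(\widehat L_{t-1})$. On every run,*
$$\sum_{t=1}^T\Delta_t\le(1+3\varepsilon+20\theta d)F_T+5d\sigma_0.$$

*Proof.* Let epoch $k$ consist of the rounds $t$ for which $k$ is the least index with $\sigma_k\ge\theta F_{t-1}$. Since $F_t$ is nondecreasing, a nonempty epoch is an interval $[t_1,t_2]$. Its rounds use scale $\sigma_k$ or $\sigma_{k+1}$, the latter only if $(1+\varepsilon)\theta F_{t-1}>\sigma_k$. By (5) and the monotonicity of the potentials:

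- Round $t_2$ contributes at most $F_{t_2}-F_{t_2-1}+2d\sigma_k$.
- The other rounds of scale $\sigma_k$ contribute at most $F_{t_2-1}-F_{t_1-1}+d\sigma_k$.
- If there are other rounds of scale $\sigma_{k+1}$, let $t'$ be the first. They contribute at most $F_{t_2-1}-F_{t'-1}+2d\sigma_k$, and $F_{t_2-1}\le\sigma_k/\theta<(1+\varepsilon)F_{t'-1}$.

The epoch therefore contributes at most
$$F_{t_2}-F_{t_1-1}+\varepsilon\min\{F_T,\sigma_k/\theta\}+5d\sigma_k.$$
Let $k^*$ be the last epoch. Every $k<k^*$ has $\sigma_k<\theta F_T$. Hence $\sum_{k<k^*}\sigma_k\le2\theta F_T$ and $\sigma_{k^*}\le\sigma_0+2\theta F_T$. Summing over the epochs proves the claim. □

We now turn to the hard instance. Lemma 3 says that avoiding the arms $a(J)$ is worth no more than dropping $\lceil\mu(J)\rceil$ cells.

**Lemma 3.** *The function $\mu$ is monotone under inclusion of intervals, is subadditive over adjacent intervals, and satisfies $\mu(J)\le|J|$. If $\mu((i,j])\le N$ for an integer $N$, then every set of cells $\mathcal C$ has a subset $\mathcal C'$ with*
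$$|\mathcal C'|\ge|\mathcal C|-N,\qquad\sum_{c\in\mathcal C'}q(c\setminus P_i)\le\sum_{c\in\mathcal C}q(c\setminus P_j).$$

*Proof.* Write $\rho_c(i)=q(c\setminus P_i)$, which is nonincreasing in $i$. The term of cell $c$ in $\mu((i,j])$ is $f_c=1-\rho_c(j)/\rho_c(i)\in[0,1]$, or 0 if $\rho_c(i)=0$. This gives monotonicity. Splitting an interval can only decrease the denominator used for its second part, which gives subadditivity. At most $|J|$ terms are nonzero.

Finally, $\sum_{c\in\mathcal C}(\rho_c(i)-\rho_c(j))=\sum_{c\in\mathcal C}f_c\rho_c(i)$ and $\sum_cf_c\le N$. So this difference is at most the sum of the $\min\{N,|\mathcal C|\}$ largest values $\rho_c(i)$ with $c\in\mathcal C$. Delete those cells. □

Lemma 4 will show that moving up one level costs a factor of at most $1+\varepsilon$, compared with any signature that the player has not seen. Define
$$G_q(p,y)=\Pr[q(R(p))\le y],\qquad y_k(q)=\min\{y\ge0:G_q(p_k,y)\ge e^{-u_k-2s}\}.$$
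For a fixed $q$ and a fixed type, a union bound gives
$$\Pr\big[\text{some }R\in\mathcal R_{j,k}\text{ has }q(R)<y_k(q)\big]\le2e^{-2s}\le e^{-s}.\tag{6}$$

**Lemma 4.** *With probability $1-O(n^{-3})$ the lists are* good*, which means:*

*(a) every signature of level $k$ has at least $np_k/4$ arms, for all $k$;*

*(b) for all $q\ge0$ and $k<\kappa$, every list of level $k+1$ contains a signature $R$ with $q(R)\le(1+\varepsilon)y_k(q)$.*

*Proof.* We have $np_k\ge2000e^{-4}u_k\ge32u_k$, so $\mathbb E|R(p_k)|\ge np_k/2\ge16u_k$. By (1), a given list violates (a) with probability at most $2e^{u_k}e^{-2u_k}\le e^{-s}$. There are at most $n^2$ lists.

For (b), fix $q$ and $k$. Put $p=p_k$, $u=u_k+2s$ and $z=(\eta+3/\kappa)u$, so that $z\le2u/r$. We claim that
$$G_q(p,y)\ge e^{-u}\quad\Longrightarrow\quad G_q(\eta p,\varepsilon y)\ge\tfrac12e^{-z}.\tag{7}$$
By monotonicity and right-continuity in $y$, it suffices to treat $y>0$. Set $\lambda=u/(hy)$, $\psi_i=1-e^{-\lambda q_i}$ and $\psi=\sum_{i\in Y}\psi_i$. For any $p'\ge0$,
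$$e^{-p'\psi}\le\prod_{i\in Y}\big(1-(1-e^{-p'})\psi_i\big)=\mathbb Ee^{-\lambda q(R(p'))}\le e^{-(1-e^{-p'})\psi},$$
where the first inequality follows from convexity of the exponential.

At $p'=p$, Markov's inequality gives $(1-e^{-p})\psi\le(1+1/h)u$. Since $1-e^{-p}\ge p/(1+p)$ and $p\le1/h$, we get $p\psi\le(1+3/h)u$. Thus $\eta p\psi\le z$. At $p'=\eta p$, we obtain
$$G_q(\eta p,\varepsilon y)\ge e^{-\eta p\psi}-e^{-\lambda\varepsilon y}\ge e^{-z}-e^{-\varepsilon u/h}.$$
As $u\ge r$, we have $\varepsilon u/h\ge4u/r\ge z+2$. This proves (7).

The set $R(p_{k+1})$ is distributed as the union of independent copies of $R(p)$ and $R(\eta p)$. Moreover, $u_{k+1}\ge(1+\eta+3/\kappa)u_k+6s\ge u+z+2s$. Hence
$$G_q\big(p_{k+1},(1+\varepsilon)y_k(q)\big)\ge\tfrac12e^{-u-z}\ge n^5e^{-u_{k+1}}.$$
So (b) holds for all $q$ at once if each list of level $k+1$ meets every halfspace that has probability at least $n^5e^{-u_{k+1}}$ under $R(p_{k+1})$. The chance that some list misses such a halfspace is at most $n^22^{(n+1)^2}e^{-n^5}$. □

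For the remaining lemmas, fix a critical round $t$. Its batch, and the block and group containing that batch, are called *current*.

The *past pieces* are the maximal members of $\mathcal J$ that lie before the current block. They consist of all earlier groups and at most $h/4$ intervals inside the current group. The *known cuts* are 0 and the right endpoints of the past pieces. An action is *known* if it has a known cut.

The *view* consists of the seed, $L_{t-1}$, the unordered sets $a(J)$ for the past pieces $J$, and all lists whose cut is known. It determines the known actions and, for any query, the value $\mu(J)$ of each past piece.

We define a *simulated oracle* $\widetilde{\mathcal O}$ from the view alone. It declares open the cut 0 and the right endpoints of the past pieces with $\mu(J)\ge w$. It then applies the rule of $\mathcal O$, with $\mathcal S$ replaced by the set of known actions.

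Call a query $q$ *typical* if the following conditions hold.

- **(T1)** Each past piece $J$ with $\mu(J)\ge w$ has $\mu(\mathrm{key}(J))\ge4s$.
- **(T2)** Each interval $J\subseteq(0,M]$ that lies after the current batch and has length at most $g$ satisfies $\mu(J)<4s$.
- **(T3)** If $j$ is not a known cut, each $R\in\mathcal R_{j,k}$ satisfies $q(R)\ge y_k(q)$, for all $k$.

**Lemma 5.** *If the lists are good and $q$ is typical, then $\mathcal O(q)=\widetilde{\mathcal O}(q)$.*

*Proof.* We first compare the open cuts. A member of $\mathcal J$ lies inside a past piece, contains the current block, or lies after that block. In the last two cases its key lies after the current batch, because that batch is safe. By (T2) it is not certified. If a subinterval of a past piece $J$ is certified, then $\mu(J)\ge w$ by monotonicity. By (T1), a past piece is certified exactly when $\mu(J)\ge w$. So the two oracles open the same cuts.

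Next, take an action $v$ of type $(j,k)$ that keeps the cells $\mathcal C$, where $j$ is not a known cut. In particular $k<\kappa$. We claim that some action with an open cut costs at most $(1+\varepsilon)v^\top q$.

We look for this action at level $k+1$. By (T3) and Lemma 4(b), every list of that level has a signature costing at most $1+\varepsilon$ times the signature of $v$. It remains to choose an open cut and cells that satisfy (4), without increasing the cost on $X$.

*Case 1: $k+1=\kappa$.* Use cut 0 and keep no cells.

*Case 2: $k+1<\kappa$, and $j$ lies in a certified past piece.* Use the right endpoint $j^*\ge j$ of that piece, and keep $\mathcal C$. Condition (4) holds because $\lceil j^*/g\rceil=\lceil j/g\rceil$.

*Case 3: otherwise.* Let $j^*$ be the largest open cut below $j$. Then $(j^*,j]$ meets no certified past piece.

Consider a group, other than the current one, that meets $(j^*,j]$. It is an uncertified past piece or a future group, so it has $\mu<w$. All its positions exceed $j^*$, because $j^*$ is a known cut. Hence there are at most $\lceil j/g\rceil-\lceil j^*/g\rceil$ such groups.

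The part of $(j^*,j]$ in the current group is covered by at most $h/4$ uncertified past pieces, the current block, and an interval to which (T2) applies. These contribute at most $hw/4+b+4s\le2b$. Therefore
$$\mu((j^*,j])\le2b+w\big(\lceil j/g\rceil-\lceil j^*/g\rceil\big).$$
Lemma 3 and (4) now give a set of at least $C-2b(k+1)+w\lceil j^*/g\rceil$ cells whose cost at cut $j^*$ is at most the cost of $v$ on $X$. This proves the claim.

Let $\omega$ be the least cost of an action with an open cut. By the claim, every action costing less than $\omega/(1+\varepsilon)$ is known. If there is no such action, both oracles return the same cheapest action with an open cut. If there is one, both return the same cheapest action of $\mathcal S$. □

For each string $\beta\in\{0,1\}^B$, run round $t$ of the algorithm with $\beta$ and $\widetilde{\mathcal O}$. We may assume that, whatever answers it receives, it makes at most $Q$ calls and outputs a binary vector $V$. Append the query $\mathbf 1-V$, and let $v^\beta$ be the simulated answer to it. All these *simulated runs* are functions of the view.

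**Lemma 6.** *With probability $1-O(n^{-3})$, all queries in all simulated runs are typical.*

*Proof.* Condition on the following data: the seed, the sets $a(J)$ of the past pieces, the arms from the start of the current block to the end of the current batch, the decoys and their heights, the offsets of all positions, and the lists with known cuts.

This fixes the view, and hence at most $2^B(Q+1)$ queries. The order inside each past piece remains uniform. The hidden arms after the current batch form a uniform sample without replacement from the unassigned arms of $X$. The other lists retain their original distribution. Fix one of the queries, $q$, and let $c(x)$ denote the cell of arm $x$.

For (T1), let $J=(i,j]$ be a past piece with $\mu(J)\ge w$. Give each $x\in a(J)$ the weight $q_x/q(c(x)\setminus P_i)\in[0,1]$. These weights sum to $\mu(J)$. The arms of the key are a uniform $1/h$ fraction of $a(J)$, so their total weight has mean at least $w/h\ge8s$. This total is at most $\mu(\mathrm{key}(J))$. By (1), the condition fails for $J$ with probability at most $e^{-s}$.

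For (T2), let $J=(i,j]$ lie after the current batch, with $|J|\le g$, and condition further on $P_i$. The weights $q_x/q(c(x)\setminus P_i)$ sum to at most $C$ over $X\setminus P_i$. The value $\mu(J)$ is their sum over a uniform sample of $|J|$ arms from $X\setminus(P_i\cup D)$, a set of size at least $n/2$. Its mean is at most $2gC/n=s$. By (1), the condition fails for $J$ with probability at most $e^{-s}$.

For (T3), apply (6) to each type. Altogether, $q$ is atypical with probability at most $3n^2e^{-s}$. A union bound and (3) complete the proof. □

### 4.3 Proofs of the Main Results

*Proof of Theorem 1.* Let $\mathbb E_t$ denote expectation given the past and $\ell_t$, and put $x_t=\mathbb E_tV_t$. Under both types of feedback,
$$\mathbb E_t\widehat\ell_t\le\ell_t,\qquad\mathbb E_t[x_t^\top\widehat\ell_t]=x_t^\top\ell_t,\qquad\mathbb E_t\big[(x_t^\top\widehat\ell_t)\|\widehat\ell_t\|_1\big]\le2md.\tag{8}$$
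This is immediate with full information. For semi-bandit feedback we argue as in [8], considering only the arms with $x_{t,i}>0$. Define $K_{t,i}$ from an infinite sequence of copies that is independent of $V_t$. Then $\mathbb E_tK_{t,i}=1/x_{t,i}$, which gives the first two statements. Also $\mathbb E_tK_{t,i}^2\le2/x_{t,i}^2$. By the Cauchy–Schwarz inequality, the third expectation is at most
$$\sum_{i,j}x_{t,i}\frac{2\,\mathbb E_t[V_{t,i}V_{t,j}]}{x_{t,i}x_{t,j}}=2\sum_j\frac{\mathbb E_t[V_{t,j}\|V_t\|_1]}{x_{t,j}}\le2md.$$
The expected number of copies drawn is at most $\sum_i\mathbb E_t[K_{t,i}V_{t,i}]\le d$.

Step 1 of the algorithm ensures $\varepsilon F_{t-1}\le\delta\sigma(t)$. Apply Lemma 1 with $z=\widehat\ell_t$, sum over $t$, and use Lemma 2 and (8):
$$\mathbb E\sum_tV_t^\top\ell_t\le e^\delta\Big(1+3\varepsilon+\frac{20\varepsilon d}\delta\Big)\mathbb EF_T+5ed\sigma_0+\frac{2mdT}{\sigma_0}.$$
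The last two terms sum to at most $16d\sqrt{mT}$. By (8), $\mathbb EF_T\le\min_v\mathbb E[v^\top L_T]$.

If $\varepsilon d\le1$, the coefficient of $\mathbb EF_T$ is at most $(1+2\delta)(1+23\delta)$, with $\delta=\sqrt{\varepsilon d}$. Otherwise it is at most $e(1+23\varepsilon d)$. In both cases it is at most $\gamma$. □

*Proof of Theorem 2.* Draw the instance of subsection 4.1 and fix a critical round $t$. We show that the algorithm loses at least $s/11$ in this round with probability $1-O(n^{-3})$.

*The rising arms look like decoys.* Let $W$ be the set of arms of $X$ whose value in $L_{t-1}$ lies in $\{1,\dots,H\}$. Arms of earlier batches have value $H+1$, and arms of later batches have value 0. So $W=D\cup A$, where $A$ is a subset of the arms of the current batch.

Let $t$ be round $\tau\in\{H+1,\dots,2H\}$ of its slot. An arm of the current batch has value $y\in\{1,\dots,H\}$ exactly when its offset is $\tau-1-y$. This has probability $1/(2H)$ for each $y$. Thus the arms of the batch belong to $A$ independently with probability $1/2$, and their values are then independent and uniform, like those of the decoys. Every arm of $A$ has loss 1 in round $t$.

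Given which positions of the batch contribute to $A$, the pairs (arm, value) at these positions and at the decoy positions are exchangeable. Permuting them does not change the view. Consequently, given the view and $|A|$, the set $A$ is a uniformly random subset of $W$ of that size.

By (1) and (3), with probability $1-O(n^{-3})$ we have $|A|\ge w/4$, and each cell contains at least $4h$ arms of $W$. This event is determined by the view and $|A|$. Condition on values of them for which it holds. Note that $|W|\le8hC+w\le16hC$.

*Every simulated answer is expensive.* Fix $\beta$. The action $v^\beta$ is now fixed and has a type $(j,k)$ with a known cut.

If $k\ge\kappa-r$, then $p_k\ge1/(eh)$. When the lists are good, the signature of $v^\beta$ alone loses at least
$$\frac n{4eh}\cdot\frac{hs}n\ge\frac s{11}.$$

If $k<\kappa-r$, then by (4) the action keeps at least $2br=C/h$ cells. Since $W$ is disjoint from $P_j$, the action contains at least $4C$ arms of $W$. This is at least a $1/(4h)$ fraction of $W$. Its intersection with $A$ therefore has mean at least $w/(16h)=8s$. By (1), it loses at least $4s$, except with probability $e^{-s}$.

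Take a union bound over $\beta$ and use Lemma 4. With probability $1-O(n^{-3})$, every $v^\beta$ loses at least $s/11$ in round $t$.

*The real action is no cheaper.* By Lemmas 4–6, with probability $1-O(n^{-3})$ the real oracle agrees with every simulated run. On this event, let $\beta$ be the string actually supplied in round $t$. By induction on the calls, the real run is the simulated run for $\beta$, and $\mathcal O(\mathbf 1-V_t)=v^\beta$. Since $V_t$ is feasible, $\mathrm{OPT}(\mathbf 1-V_t)=0$. Hence $v^\beta\le V_t$ coordinatewise, and $V_t$ loses at least as much as $v^\beta$.

As $n$ is large, each critical round has expected loss at least $s/22$. Therefore
$$\mathbb E\sum_tV_t^\top\ell_t\ge\frac{3T}{32}\cdot\frac s{22}\ge\frac{sT}{250}.\tag{9}$$

*One fixed action is cheap.* Since $wM/g=2br$, keeping all cells satisfies (4) for the type $(M,r)$. Use the first signature of $\mathcal R_{M,r}$, whose expected size is at most $np_r\le enp_0=O(hrs)$. This action avoids the whole hidden sequence, so on $X$ it pays only for the decoys. Using $H\le Tw/(3M)$, we get
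$$\mathbb E\,\mathrm{OPT}(L_T)\le8hCH+\frac{hs}n\,T\cdot O(hrs)=O\Big(\frac{h^7rs}n\Big)\,sT.$$
By (3), with $c_1$ large enough, $\gamma\,\mathbb E\,\mathrm{OPT}(L_T)\le sT/500$.

Together with (9), this shows that $R_T^\gamma$ averages at least $sT/500\ge T/500$ over the random instance. The instance is independent of the seed. So some fixed action set, oracle and loss sequence attain this value. □

### 4.4 Discussions

The lower bound does not come from a failure to predict the next loss. Its proof also works if the algorithm receives $L_t$ in place of $L_{t-1}$: the offset $\tau-1-y$ simply becomes $\tau-y$. Thus even *being* the approximate leader loses a factor $\widetilde\Omega(\varepsilon d)$. The factor $\alpha^T$ in [3] overstates a loss that is real, but that is governed by the dimension.

Theorem 2 has two limits. First, it is a black-box statement, so particular approximation algorithms may behave much better, as in [2, 5] and in the experiments of [3]. Second, it gives the player the exact cumulative loss. A semi-bandit estimate $\widehat L_t$ can encode parts of the history, so the theorem does not cover every algorithm that stores such an estimate. It shows that the obstacle is already present when there is no estimation error.

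## 5 Conclusion and Future Work

We have determined, up to logarithmic factors, the price of following an approximate leader. An offline ratio $1+\varepsilon$ becomes an online ratio $\widetilde\Theta(1+\varepsilon d)$. Clipped FPL attains this ratio with $O(\sqrt T)$ scaled regret. Neither a different perturbation, nor polynomially many calls, nor a small memory can improve it substantially. For fixed $\varepsilon$, an efficient general reduction that preserves the offline ratio must retain nearly $d$ bits beyond the cumulative loss.

Several questions remain. We have not tried to optimize the logarithmic factors. We do not know whether $B$ bits of ordinary memory suffice for a ratio near $1+\varepsilon d/B$ at intermediate values of $B$. It would also be interesting to prove a similar separation for an explicit NP-hard problem under a standard complexity assumption.

## References

1. J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.
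2. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.
3. F. Yang, W. Chen, J. Zhang and X. Sun. Follow the perturbed approximate leader for solving semi-bandit combinatorial optimization. *Frontiers of Computer Science*, 2021.
4. S. M. Kakade, A. T. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3):1088–1106, 2009.
5. T. Fujita, K. Hatano and E. Takimoto. Combinatorial online prediction via metarounding. In *Algorithmic Learning Theory*, 2013.
6. E. Bampis, D. Christou, B. Escoffier and N. K. Thang. Online learning for min-max discrete problems. arXiv:1907.05944.
7. A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. In *Algorithmic Learning Theory*, 2020.
8. G. Neu and G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17(154):1–21, 2016.
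9. D. Garber. Efficient online linear optimization with approximation algorithms. In *Advances in Neural Information Processing Systems*, 2017.
10. E. Hazan, W. Hu, Y. Li and Z. Li. Online improper learning with an approximation oracle. arXiv:1804.07837.
11. E. Hazan and T. Koren. The computational power of optimization in online learning. In *Symposium on Theory of Computing*, 2016.
12. J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.
13. B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
14. D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122.
15. S. Chawla, N. Immorlica and B. Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067.
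16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
17. C. K. Chow. On the characterization of threshold functions. In *Symposium on Switching Circuit Theory and Logical Design*, 1961.
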